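# A short proof of the truncation error bound for complex moments of Hermitian generalized eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verified eigensolver of Imakura, Morikuni, and Takayasu rests on a bound for the contribution of the unwanted eigenvalues to complex moments computed by the trapezoidal rule on a circle. We give a short, self-contained proof of this bound. The assumptions are that $zB-A$ is a regular Hermitian pencil with positive semidefinite $B$, that no eigenvalue lies on the circle, and that the order of the moment is less than the number of quadrature points. The proof combines the Cauchy–Schwarz inequality with one sum of residues, and it uses no canonical form, eigenvector basis, or infinite series. It also removes the factor that counts the unwanted eigenvalues and all conditions on the input matrix.

## 1 Introduction

Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian, let $B$ be positive semidefinite of rank $r$, and let the pencil $zB-A$ be regular, that is, $\det(zB-A)\not\equiv0$. We are concerned with enclosing those eigenvalues of

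$$A\boldsymbol{x}=\lambda B\boldsymbol{x},\qquad \boldsymbol{x}\in\mathbb{C}^n\setminus\{\boldsymbol{0}\},$$

that lie in an interval $\Omega=[a,b]$, $a<b$, whose end points are not eigenvalues. These assumptions are in force throughout. We write $\Sigma$ for the set of zeros of $\det(zB-A)$, and $\lambda_1,\dots,\lambda_m$ for the zeros in $\Omega$, repeated according to multiplicity.

Sakurai and Sugiura [9] recovered such eigenvalues from contour integrals called complex moments. Ikegami et al. [3] gave a block version and interpreted the quadrature as a filter. Miyata et al. [7] analyzed the error of the trapezoidal rule. Imakura, Du, and Sakurai [4] treated Jordan blocks and infinite eigenvalues through the Weierstrass canonical form. Imakura, Morikuni, and Takayasu [5] turned the block method into a verification method. Their main result is a computable bound for the part of the approximate moment that comes from outside $\Omega$ [5, Theorem 3.3], together with the resulting enclosure [5, Theorem 3.2].

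The proof in [5] has four stages. It diagonalizes the pencil by a cited canonical form. It evaluates the quadrature by two geometric series, one for the inner and one for the outer eigenvalues. It estimates the outer weights by a third series. Finally, it expands the input matrix in eigenvectors and bounds the $r-m$ outer terms one at a time. The Rayleigh–Ritz analogue in [6, Theorem 2.4] follows the same scheme, and we know of no other proof.

Here we work directly with the rational function $B(zB-A)^{-1}B$. The Cauchy–Schwarz inequality shows that its residues are positive semidefinite and add up to at most $B$. This replaces the first and last stages. One sum of residues then evaluates the quadrature for all eigenvalues at once, and the bound can be read off. The entire argument consists of Lemma 2.1 and Theorem 3.1. It gives the bound without the factor $r-m$, and it covers pencils for which the diagonal form used in [5] does not exist.

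The tools are classical. Lemma 2.1 is a rational instance of standard facts on Herglotz functions; see Gesztesy and Tsekanovskii [1, Section 5]. Writing a trapezoidal sum as a sum of residues is reviewed by Trefethen and Weideman [8], and Güttel et al. [2, Section 3.2] identified the trapezoidal filter from its poles and residues. Our contribution is to combine these tools into a shorter proof of a stronger bound. No result of the cited papers is assumed.

We use the following notation. For Hermitian matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. The matrix of moduli of the entries of $P$ is $|P|$, and $|P|\le\alpha$ is meant entrywise. The set $\langle C,R\rangle$ consists of all $P$ with $|P-C|\le R$ entrywise. We put $\|\boldsymbol{y}\|_B=(\boldsymbol{y}^{\mathsf H}B\boldsymbol{y})^{1/2}$. This seminorm satisfies the Cauchy–Schwarz inequality and vanishes exactly when $B\boldsymbol{y}=\boldsymbol{0}$.

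Section 2 introduces the moments and proves the lemma, and Section 3 proves the bound. Section 4 supplies the other facts that the verification method needs. Section 5 gives three examples, and Section 6 concludes.

## 2 Complex moments and their pole expansion

Put $\gamma=(a+b)/2$ and $\rho=(b-a)/2$, and let $\Gamma$ be the positively oriented circle $|z-\gamma|=\rho$. For $V\in\mathbb{C}^{n\times L}$ and an integer $p\ge0$, the $p$th complex moment is

$$\mathsf{M}_p=\frac1{2\pi\mathrm{i}}\oint_\Gamma(z-\gamma)^p\,V^{\mathsf H}F(z)V\,\mathrm{d}z,\qquad F(z)=B(zB-A)^{-1}B.$$

Fix $\sigma\in\{1,-1\}$, and let $z_1,\dots,z_N$ be the roots of $(z-\gamma)^N=\sigma\rho^N$. The trapezoidal rule with these points gives

$$\mathsf{M}_p^{(N)}=\frac1N\sum_{j=1}^N(z_j-\gamma)^{p+1}\,V^{\mathsf H}F(z_j)V.$$

What we need to know about $F$ follows from the identity

$$\operatorname{Im}\bigl(\boldsymbol{y}^{\mathsf H}(zB-A)\boldsymbol{y}\bigr)=(\operatorname{Im}z)\,\|\boldsymbol{y}\|_B^2. \tag{1}$$

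**Lemma 2.1.** *The set $\Sigma$ is real, and*

$$F(z)=\sum_{\lambda\in\Sigma}\frac{E_\lambda}{z-\lambda},\qquad\text{where}\quad E_\lambda\succeq O\quad\text{and}\quad\sum_{\lambda\in\Sigma}E_\lambda\preceq B.$$

*Proof.* If $z\notin\mathbb{R}$ and $(zB-A)\boldsymbol{y}=\boldsymbol{0}$, then $B\boldsymbol{y}=\boldsymbol{0}$ by (1). Hence $A\boldsymbol{y}=\boldsymbol{0}$, and $\boldsymbol{y}=\boldsymbol{0}$ by regularity. Thus $\Sigma\subset\mathbb{R}$.

Fix $\boldsymbol{v}\in\mathbb{C}^n$ and put $f(z)=\boldsymbol{v}^{\mathsf H}F(z)\boldsymbol{v}$. For $t=\operatorname{Im}z>0$, let $\boldsymbol{y}=(zB-A)^{-1}B\boldsymbol{v}$. Then $\overline{f(z)}=\boldsymbol{y}^{\mathsf H}B\boldsymbol{v}=\boldsymbol{y}^{\mathsf H}(zB-A)\boldsymbol{y}$, so (1) and the Cauchy–Schwarz inequality give

$$t\|\boldsymbol{y}\|_B^2=-\operatorname{Im}f(z)\le|f(z)|\le\|\boldsymbol{v}\|_B\|\boldsymbol{y}\|_B.$$

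Hence $t\|\boldsymbol{y}\|_B\le\|\boldsymbol{v}\|_B$, and

$$\operatorname{Im}f(z)\le0,\qquad t\,|f(z)|\le\|\boldsymbol{v}\|_B^2. \tag{2}$$

The function $f$ is rational with poles in $\Sigma$. By the second inequality, its poles are simple and it vanishes at infinity. So $f(z)=\sum_{\lambda\in\Sigma}c_\lambda/(z-\lambda)$, and the $c_\lambda$ are real because $f$ is real on $\mathbb{R}\setminus\Sigma$. Now (2) yields

$$c_\lambda=-\lim_{t\downarrow0}t\operatorname{Im}f(\lambda+\mathrm{i}t)\ge0,\qquad\sum_{\lambda\in\Sigma}c_\lambda=\lim_{t\to\infty}t\,|f(\mathrm{i}t)|\le\boldsymbol{v}^{\mathsf H}B\boldsymbol{v}.$$

Since $\boldsymbol{v}$ is arbitrary, polarization gives the expansion of $F$, with $\boldsymbol{v}^{\mathsf H}E_\lambda\boldsymbol{v}=c_\lambda$. ∎

## 3 Truncation error bound for the complex moment

Define

$$\varphi_p(z)=\frac{(z-\gamma)^p}{1-\sigma\bigl((z-\gamma)/\rho\bigr)^N}$$

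and

$$\mathsf{M}^{(N)}_{p,\mathrm{in}}=\sum_{\lambda\in\Sigma\cap\Omega}\varphi_p(\lambda)\,V^{\mathsf H}E_\lambda V,\qquad\mathsf{M}^{(N)}_{p,\mathrm{out}}=\sum_{\lambda\in\Sigma\setminus\Omega}\varphi_p(\lambda)\,V^{\mathsf H}E_\lambda V. \tag{3}$$

The verification method extracts the eigenvalues from the inner part (see Section 4), so the outer part is the error to be bounded.

**Theorem 3.1.** *Let $V\in\mathbb{C}^{n\times L}$ be arbitrary, $\sigma=\pm1$, and $0\le p<N$. Let $d>\rho$ satisfy $|\lambda-\gamma|\ge d$ for all $\lambda\in\Sigma\setminus\Omega$, and put*

$$\varepsilon_p=d^{\,p}\,\frac{(\rho/d)^N}{1-(\rho/d)^N}.$$

*Then $\mathsf{M}_p^{(N)}=\mathsf{M}^{(N)}_{p,\mathrm{in}}+\mathsf{M}^{(N)}_{p,\mathrm{out}}$ and*

$$-\varepsilon_p\,V^{\mathsf H}BV\preceq\mathsf{M}^{(N)}_{p,\mathrm{out}}\preceq\varepsilon_p\,V^{\mathsf H}BV. \tag{4}$$

*In particular, $\bigl|\mathsf{M}^{(N)}_{p,\mathrm{out}}\bigr|\le\varepsilon_p\|V^{\mathsf H}BV\|_2$.*

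*Proof.* The rational function $\varphi_p(z)V^{\mathsf H}F(z)V$ is $O(|z|^{-2})$ at infinity, so its residues add up to zero. No $z_j$ lies in $\Sigma$, because $\Gamma\cap\mathbb{R}=\{a,b\}$. The pole of $\varphi_p$ at $z_j$ is simple with residue $-(z_j-\gamma)^{p+1}/N$. Thus the quadrature points contribute $-\mathsf{M}_p^{(N)}$, while $\Sigma$ contributes the two sums in (3). This proves the splitting.

For $\lambda\in\Sigma\setminus\Omega$, the number $\varphi_p(\lambda)$ is real, and $s=|\lambda-\gamma|\ge d$ gives

$$|\varphi_p(\lambda)|\le\frac{\rho^Ns^{p-N}}{1-(\rho/s)^N}\le\frac{\rho^Nd^{\,p-N}}{1-(\rho/d)^N}=\varepsilon_p.$$

The matrices $V^{\mathsf H}E_\lambda V$ are positive semidefinite with sum at most $V^{\mathsf H}BV$, so (4) follows. Hence $\varepsilon_p\|V^{\mathsf H}BV\|_2$ bounds the spectral norm of $\mathsf{M}^{(N)}_{p,\mathrm{out}}$, and therefore each of its entries. ∎

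It remains to match the notation of [5]. The statements there are phrased in terms of a nonsingular $X=[\boldsymbol{x}_1,\dots,\boldsymbol{x}_n]$ with

$$X^{\mathsf H}(zB-A)X=\operatorname{diag}(z-\lambda_1,\dots,z-\lambda_r,-1,\dots,-1). \tag{5}$$

For such an $X$, we have $B\boldsymbol{x}_k=\boldsymbol{0}$ for $k>r$, and inverting (5) shows that $E_\lambda=\sum_{k:\lambda_k=\lambda}B\boldsymbol{x}_k\boldsymbol{x}_k^{\mathsf H}B$. Since $1/(1-u^N)=-u^{-N}/(1-u^{-N})$, the matrices (3) with $\sigma=1$ are exactly those defined in [5, (11)]. The following corollary therefore contains the main result of [5].

**Corollary 3.2** (cf. [5, Theorems 3.2 and 3.3]). *Let $V$ be arbitrary, $\sigma=\pm1$, and $0\le p\le2M-1<N$. For every approximation $\tilde{\mathsf{M}}_p^{(N)}$ of $\mathsf{M}_p^{(N)}$,*

$$\mathsf{M}^{(N)}_{p,\mathrm{in}}\in\Bigl\langle\mathsf{M}_p^{(N)},\bigl|\mathsf{M}^{(N)}_{p,\mathrm{out}}\bigr|\Bigr\rangle\subset\Bigl\langle\tilde{\mathsf{M}}_p^{(N)},\bigl|\mathsf{M}^{(N)}_{p,\mathrm{out}}\bigr|+\bigl|\mathsf{M}_p^{(N)}-\tilde{\mathsf{M}}_p^{(N)}\bigr|\Bigr\rangle.$$

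*If $\Sigma\subset\Omega$, then $\mathsf{M}^{(N)}_{p,\mathrm{out}}=O$. Otherwise, with $\hat\lambda$ a point of $\Sigma\setminus\Omega$ nearest to $\gamma$,*

$$\bigl|\mathsf{M}^{(N)}_{p,\mathrm{out}}\bigr|\le(r-m)\,|\hat\lambda-\gamma|^p\,\frac{\bigl(\rho/|\hat\lambda-\gamma|\bigr)^N}{1-\bigl(\rho/|\hat\lambda-\gamma|\bigr)^N}\,\|V^{\mathsf H}BV\|_{\mathsf F}. \tag{6}$$

*Proof.* The enclosure follows from the splitting and the triangle inequality. For (6), take $d=|\hat\lambda-\gamma|$ in Theorem 3.1, and use $\|\cdot\|_2\le\|\cdot\|_{\mathsf F}$ and $r\ge\deg\det(zB-A)\ge m+1$. ∎

If one grants (5), as [5] does, then even Lemma 2.1 is immediate, because $\sum_\lambda E_\lambda=BXX^{\mathsf H}B=B$. In that setting the proof of (6) reduces to the second paragraph of the proof of Theorem 3.1.

We allow both signs because the quadrature points in [5, (7)] correspond to $\sigma=-1$, whereas the weights in [5, (11)] correspond to $\sigma=1$. The bound [5, Theorem 3.3] holds exactly as printed. The splitting and the enclosure [5, Theorem 3.2] require the same sign in the points and the weights, as the first example in Section 5 shows. This correction does not affect the algorithm of [5], since (6) and Theorem 4.1 below hold for either sign.

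## 4 Consequences for the implementation

Given a tolerance $\delta>0$ and $d$ as in Theorem 3.1, we have $|\mathsf{M}^{(N)}_{p,\mathrm{out}}|\le\delta$ for $p=0,\dots,2M-1$ whenever

$$N\ge\max\left\{2M,\ \frac{\log(1+c/\delta)}{\log(d/\rho)}\right\},\qquad c=\|V^{\mathsf H}BV\|_2\max\{1,d^{\,2M-1}\}.$$

Unlike the constant in [5, (14)], $c$ has no factor $r-m$.

The method relies on two further facts. Neither was used above, but both follow quickly from Section 2. The first says that the inner moments determine the wanted eigenvalues exactly. Its proof uses the familiar block Krylov factorization of the moments (cf. [3, 4]). Form the block Hankel matrices

$$H_M=(\mathsf{M}_{i+j})_{i,j=0}^{M-1},\qquad H_M^<=(\mathsf{M}_{i+j+1})_{i,j=0}^{M-1},$$

and form $H_{\mathrm{in}}$ and $H_{\mathrm{in}}^<$ in the same way from the $\mathsf{M}^{(N)}_{p,\mathrm{in}}$.

**Theorem 4.1** (cf. [5, Lemma 3.1]). *Let $\sigma=\pm1$. If $\operatorname{rank}H_M=m$, then the regular parts of $zH_M-H_M^<$ and $zH_{\mathrm{in}}-H_{\mathrm{in}}^<$ both have exactly the eigenvalues $\lambda_1-\gamma,\dots,\lambda_m-\gamma$.*

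*Proof.* The function $Y(z)=(zB-A)^{-1}B$ satisfies $(A-aB)Y(z)=(z-a)F(z)-B$. Since $A-aB$ is nonsingular, the poles of $Y$ are simple. Taking residues in $(zB-A)Y(z)=B$ shows that the residue of $Y$ at $\lambda$ has its columns in $\operatorname{Ker}(\lambda B-A)$. As $F=BY$, the rank of $E_\lambda$ is at most the multiplicity of $\lambda$.

We can therefore choose $W\in\mathbb{C}^{m\times L}$ with rows $w_k$ such that $V^{\mathsf H}E_\lambda V=\sum_{k:\lambda_k=\lambda}w_k^{\mathsf H}w_k$ for all $\lambda\in\Sigma\cap\Omega$. Put

$$\Theta=\operatorname{diag}(\lambda_k-\gamma)_{k=1}^m,\qquad D=\operatorname{diag}(\varphi_0(\lambda_k))_{k=1}^m,\qquad K=[W,\Theta W,\dots,\Theta^{M-1}W].$$

Then $\mathsf{M}_p=W^{\mathsf H}\Theta^pW$ by the residue theorem, and $\mathsf{M}^{(N)}_{p,\mathrm{in}}=W^{\mathsf H}D\Theta^pW$ by (3). Hence

$$zH_M-H_M^<=K^{\mathsf H}(zI-\Theta)K,\qquad zH_{\mathrm{in}}-H_{\mathrm{in}}^<=K^{\mathsf H}D(zI-\Theta)K.$$

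Since $\operatorname{rank}K=\operatorname{rank}H_M=m$, there is a nonsingular $Q$ with $KQ=[I,O]$. Congruence by $Q$ turns the two pencils into $(zI-\Theta)\oplus O$ and $D(zI-\Theta)\oplus O$, and $D$ is nonsingular. ∎

The second fact controls the linear systems at nonreal quadrature points. It follows from (1) by the usual numerical range argument.

**Theorem 4.2** (cf. [5, Theorem 4.1]). *Let $B$ be positive definite, $z\notin\mathbb{R}$, and $(zB-A)\boldsymbol{y}^*=\boldsymbol{g}$. For any $\tilde{\boldsymbol{y}}$ with residual $\tilde{\boldsymbol{r}}=\boldsymbol{g}-(zB-A)\tilde{\boldsymbol{y}}$,*

$$|\boldsymbol{y}^*-\tilde{\boldsymbol{y}}|\le\|\boldsymbol{y}^*-\tilde{\boldsymbol{y}}\|_2\le\frac{\|\tilde{\boldsymbol{r}}\|_2}{|\operatorname{Im}z|\,\lambda_{\min}(B)}.$$

*Proof.* The error $\boldsymbol{e}=\boldsymbol{y}^*-\tilde{\boldsymbol{y}}$ satisfies $(zB-A)\boldsymbol{e}=\tilde{\boldsymbol{r}}$. By (1),

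$$|\operatorname{Im}z|\,\lambda_{\min}(B)\,\|\boldsymbol{e}\|_2^2\le|\operatorname{Im}(\boldsymbol{e}^{\mathsf H}\tilde{\boldsymbol{r}})|\le\|\boldsymbol{e}\|_2\|\tilde{\boldsymbol{r}}\|_2.\qquad∎$$

## 5 Examples

The following examples can be checked by hand. In all of them, $\Omega=[-1,1]$.

**The sign in the weights.** Take $n=1$, $A=1/2$, $B=V=1$, and $N=2$. The quadrature points of [5] are $\pm\mathrm{i}$, and they give $\mathsf{M}_0^{(2)}=4/5$. This equals $\varphi_0(1/2)$ for $\sigma=-1$, whereas the weight for $\sigma=1$ is $4/3$. There is no outer part, so the enclosure fails if the signs are mixed.

**Sharpness.** Take $A=\operatorname{diag}(0,-d)$ with $d>1$, $B=I$, $V=[\eta,1]^{\mathsf T}$ with $\eta>0$, and $\sigma=(-1)^N$. Then $|\mathsf{M}^{(N)}_{p,\mathrm{out}}|=d^{\,p}/(d^N-1)=\varepsilon_p$ and $V^{\mathsf H}BV=1+\eta^2$. Letting $\eta\to0$ shows that, for this sign, the constant $\varepsilon_p$ in Theorem 3.1 cannot be decreased.

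**A pencil without a diagonal form.** Take

$$A=\begin{bmatrix}0&0\\0&2\end{bmatrix}\oplus\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\operatorname{diag}(1,1,1,0).$$

Then $\det(zB-A)=-z(z-2)$ has degree two although $r=3$, so no $X$ satisfies (5). Here $F(z)=\operatorname{diag}\bigl(z^{-1},(z-2)^{-1},0,0\bigr)$, and Theorem 3.1 applies with $d=2$.

## 6 Conclusions

For a regular Hermitian pencil with positive semidefinite $B$, the residues of $B(zB-A)^{-1}B$ are positive semidefinite and add up to at most $B$. If no eigenvalue lies on the circle and $p<N$, the trapezoidal rule weights these residues by the explicit function $\varphi_p$. These two facts give the truncation error bound of [5] for every input matrix $V$ and without the factor $r-m$. As in [5], a verified computation still needs the number $m$ and the distance bound $d$ to be supplied separately.
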